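# Constant-Time Zippers for Linked Data Structures with a Backbone of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alias refinement types reduce heap verification to reasoning about pure snapshots, but reject programs that keep pointers deep inside a structure. We characterize the programs that the approach can handle once recursive types may have location parameters and ghost constructors. A pointer program without procedures can be typed with a bounded number of folds and unfolds per statement if and only if loop-free ghost code can maintain a *backbone of bounded width*. This is a rooted binary forest on the cells, with roots held in variables, such that the pointers entering or leaving any subtree have boundedly many targets. The program may hold any fixed number of cursors, follow pointers between distant parts of the backbone, and move subtrees. The proof constructs a zipper for such heaps whose operations take constant worst-case time. Hence these programs have purely functional simulations with constant overhead per statement. Over finite data, any fixed monadic second-order property of their heaps can also be maintained in constant time.

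## 1 Introduction

Recursive heap predicates are easy to automate when a proof only folds and unfolds them near the cells that a statement touches. Bakst and Jhala's alias refinement types (ART) [2] exploit this. A physical type system accounts for ownership, and each folded structure is named by a pure *snapshot*. What remains is a system of Horn clauses, in which recursive functions on snapshots, called *measures*, are instantiated only at folds and unfolds.

The price is a restriction on programs. Bakst and Jhala describe it informally: a structure needs a tree-like backbone, and must be traversed along it. Even returning a pointer deep into a list is rejected. They suggest that the connection between magic wands and zippers could lift this restriction.

Known zippers solve only part of the problem. Huet's zipper [8] moves one cursor along the edges of a tree. Demaine, Langerman and Price [5] support several cursors, again along tree edges. Imperative structures also have leaf chains, threads and header pointers, whose purpose is to cross a long stretch of the tree in one step. These zippers need unboundedly many steps to follow such a pointer, so they yield no finite annotation for the statement.

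We show that a backbone is necessary, but that traversal need not follow it. What matters is its *width*, the number of targets of the pointers that cross the border of a subtree. Our contributions are:

- a zipper for heaps with a backbone of bounded width, which supports loads, stores, allocation, and the linking and cutting of subtrees, at any fixed number of cursors, in constant worst-case time (Theorem 2);
- a proof that a program has a *local typing* exactly when ghost code can maintain such a backbone (Theorem 1). A local typing uses finitely many alias types, with location parameters and ghost constructors, and loop-free fold/unfold annotations;
- for these programs, a pure simulation with constant overhead and an exact Horn encoding without addresses, and, over finite data, constant-time monitoring and complete inference for monadic second-order (MSO) invariants (Corollaries 1–3).

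Programs here are control-flow graphs without procedures. We do not infer the ghost code.

## 2 Overview

**Backbones.** Consider a binary tree with `parent` pointers. Its leaves are chained by `next`, its root points to the `first` leaf, and every cell has a header pointer to the root.

```
x = t.first;
while (x != null) {
  if (x.data < 0) { p = x.parent; p.data = 0; }
  x = x.next;
}
```

Take the tree as the backbone. A pointer entering or leaving the subtree at $c$ has one of five targets: $c$, its parent, the subtree's first leaf, the leaf after its last, or the root. So the width is at most five. Yet the root has unbounded in-degree, and `x = x.next` can move arbitrarily far in the tree.

**Pieces.** We keep unfolded the cells held in variables and their lowest common ancestors. The rest of the heap falls into boundedly many *pieces*. Each is a subtree, or a subtree with one hole, which is the shape usually described by a magic wand. We store a piece as a path with subtrees hanging from it, and store those subtrees in the same way. Thus each folded cell *prefers* one of its children.

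**Chains.** To follow a pointer we must split a path at the place below which the target lies, and this may be far from both ends. We store paths as *chains*, which are deques nested to bounded depth. A stretch that a pointer passes over becomes a single item, so the two ends of the pointer stay close together.

**Turns.** We must split once for every *turn*, an ancestor of the target that prefers the wrong child. Straightening the route to one target adds turns to the routes to others. Repairing those would start a cascade.

**Reserves.** We avoid the cascade by counting turns before they appear. For a cell referenced from outside a subtree, the *reserve* consists of its turns in the subtree, together with the places where its route separates from the routes to the other such cells. Whenever a cursor enters a subtree, we straighten the routes to all cells of that subtree that are referenced from outside. These cells get fresh, small reserves. Every other cell gains turns only where its reserve had already counted them.

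**Typing.** Every part of this structure shares boundedly many locations with the rest of the heap. It is therefore an instance of one of finitely many recursive types. Each constant-time update is then a bounded sequence of unfolds and folds.

## 3 Local Typings

### 3.1 Programs

**Statements.** A cell has finitely many pointer fields and a data value. A *configuration* is a finite heap together with values for the variables. A cell is *held* if a variable contains it. A program is a finite control-flow graph with some designated error points. Each edge carries a statement on data variables alone, or one of

```
x = null    x = y     x = y.f       x.f = y       assume(x == y)
x = new     free(x)   d = x.data    x.data = d    assume(x != y)
```

Execution starts with an empty heap and null pointer variables. New cells have null fields. Dereferencing null is a *fault*. So is freeing a cell that has a non-null field or an incoming pointer. Freeing a cell nulls the variables that hold it.

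**Boundaries.** A set $A$ of cells *mentions* $v$ if it contains $v$ or a cell pointing to $v$. Its *boundary* $\partial A$ consists of the cells mentioned by both $A$ and its complement. Equivalently, these are the targets of the pointers that enter or leave $A$. Hence $\partial(A\cup B)$ and $\partial(A\setminus B)$ are contained in $\partial A\cup\partial B$.

**Ghost Code.** A *ghost extension* adds ghost pointer variables, ghost fields, ghost cells, and labels from a finite set, stored in cells or variables. It places loop-free deterministic code before and after each statement. This code may read pointers and labels, but changes only ghost state.

Three ghost fields, `up`, `kid0` and `kid1`, form the *backbone*, a rooted forest. We write $T_c$ for the subtree at $c$, and count each cell among its own ancestors. Only two statements write these fields:

- `cut(x)` detaches $x$ from its parent. It faults if there is none.
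- `link(y,i,x)` makes $x$ child $i$ of $y$. It faults unless $x$ is a root, the slot is empty, and $y\notin T_x$.

**Definition 1.** A configuration is *$w$-admissible* if every root is held and $|\partial T_c|\le w$ for every cell $c$, counting real and ghost pointers. A program *has a backbone of width $w$* if some ghost extension never faults and reaches only $w$-admissible configurations.

### 3.2 Type Rules

**Types.** An *atom* is a cell $\ell\mapsto\langle f:\ell_f\rangle_f$, where each $\ell_f$ is a location or null, or an instance $C(\bar\ell)$ with distinct arguments. A cell atom *owns* $\ell$. Each type $C$ declares which parameters it owns, and has a definition

$$C(\bar\ell)\;=\;K_1:\exists\bar\ell_1.\,\Sigma_1\;\mid\;\cdots\;\mid\;K_m:\exists\bar\ell_m.\,\Sigma_m .$$

Here $\Sigma_i$ is a separating conjunction of atoms over $\bar\ell,\bar\ell_i$. It owns exactly $\bar\ell_i$ and the owned parameters, each once.

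Compared with ART, we allow location parameters, several constructors, and bodies without a head cell, much as in [23]. Constructors are ghost: they occupy no memory.

**Snapshots and Worlds.** A snapshot of a cell atom is a data value. A snapshot of $C$ is a finite term $K_i(\bar s)$, where $\bar s$ are snapshots of the atoms of $\Sigma_i$. Snapshots contain no addresses.

A *world* $W$ consists of a separating conjunction of atoms, a map from pointer variables to locations or null, and a tag. Every location in it is owned exactly once. Given snapshots for its atoms, complete unfolding determines a heap and the pointer variables, up to renaming of addresses.

**Annotations.** An `unfold` replaces an instance by the body of its snapshot's constructor, with fresh locations. A `fold` does the reverse, provided the locations it hides occur nowhere else. Neither changes the configuration denoted.

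A statement acts on a world by strong update. The cells it accesses must be cell atoms, and a freed location must have null fields and occur in no other atom. The world decides pointer comparisons.

An *annotation* of a statement is a finite tree of folds and unfolds, branching on the constructor at each unfold. Each branch either executes the statement once and ends in a world, or is marked *stuck*.

**Definition 2.** A *local typing* consists of finitely many type definitions, a finite set of worlds at each program point, and an annotation for each edge and each world at its source. The entry point has the empty world. Branches that are not stuck end in worlds of the edge's target. No execution reaches a stuck branch.

Stuck branches play the role of ART's non-null obligations: their unreachability is a property of snapshots. Annotations contain no loops, lemmas or magic wands.

### 3.3 Completeness

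**Theorem 1 [Characterization].** *A program has a local typing if and only if it has a backbone of width $w$ for some $w$. The typing is computable from $w$ and the ghost extension.*

The proof is in Appendix C. Its main ingredient is the following construction.

## 4 Zippers

Fix $w$ and the variables, fields and labels. *Bounded* means bounded in terms of these alone. In this section ghost state is treated like real state.

### 4.1 Terms

A *term* is a finite ordered tree of tagged nodes, some of whose leaves are cells. We write $\partial t$ for the boundary of its set of cells. A *state* is a tagged list of terms that contains each cell exactly once, with each held cell a term by itself. It is *$b$-bounded* if its length, its arities, its tag alphabet and the boundaries of all its subterms have size at most $b$.

**States as Worlds.** Order the boundary of each subterm $t$ that is not a cell. Give $t$ a type whose parameters are $\partial t$ and which owns $\partial t\cap t$. Its constructor records its tag, the atoms of its children, and the labels of those children that are cells. A location of these atoms outside $\partial t$ is mentioned only within $t$, so it can be existentially bound.

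For fixed $b$, finitely many types and constructors suffice, and each $b$-bounded state becomes one of finitely many worlds, with snapshots. Removing the root of a term is an unfold. Putting terms without held cells under a new root is a fold. The world shows which terms of the state mention each boundary cell, and which term contains it.

**Theorem 2 [Zippers].** *There are a constant $b$ and a set of $b$-bounded states, called zippers, with the following properties.*

1. *Every $w$-admissible configuration has a zipper.*
2. *Each statement, including `link` and `cut`, has a procedure whose decisions depend only on worlds and constructors. Suppose the statement leads without fault from one $w$-admissible configuration to another. Then the procedure turns any zipper for the first into a zipper for the second. It executes the statement once, performs at most $b$ folds and unfolds, and passes only through $b$-bounded states.*

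The construction uses one known data structure.

**Fact 1 [Kaplan and Tarjan [10]].** *Sequences of opaque items can be represented by terms over finitely many constructors, called deques, so that catenation, and insertion and removal at either end, take a constant number of pattern matches and constructor applications. Moreover:*

- *(a) each item of the sequence occurs exactly once in the term;*
- *(b) the items in any subterm form at most two intervals of the sequence;*
- *(c) subterms without items have size at most a constant.*

Properties (a)–(c) are read off the type definitions, which Viennot et al. [22] give explicitly. Every component denotes a sequence or a sequence with one hole, and the size and colour constraints exclude long stretches of empty buffers. Buffer sizes are compared only with constants, which can be done by removing items.

To perform a deque operation on a state, unfold its arguments to a fixed depth, stopping at items. Unfold item-free subterms completely; tags can mark them. By (a), each remaining subterm occurs exactly once in the results, so the results can be built by folds.

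### 4.2 Chains

Consider a sequence of disjoint terms, called *elements*, in which every interval $Q$ satisfies $|\partial Q|\le 2w$. The element containing a cell is that cell's *home*.

**Arcs and Ports.** An *arc* joins two elements if both mention some cell $v$, and either one of them is the home of $v$ or no element between them mentions $v$. It *spans* the elements strictly between its ends.

The *ports* of $Q$ are, for each $v\in\partial Q$, the first and last elements of $Q$ that mention $v$, and the home of $v$ if it lies in $Q$. There are at most $6w$ ports. A port of $Q$ that lies in a subinterval is also a port of that subinterval.

**Definition 3.** A *run* for $Q$ divides $Q$ into consecutive *items*. An item is an element, or is *compound*, meaning a chain for an interval of at least two elements. We require:

- **(R1)** The ends of each arc in $Q$ lie in items whose positions differ by at most two.
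- **(R2)** Each compound item other than the first and last is spanned by an arc in $Q$.
- **(R3)** The items are stored in a list of at most $12w+1$ deques, called *blocks*. Each item containing a port is a block by itself.

A *chain* is a run whose first and last items are elements.

**Lemma 1 [Joining].** *Runs for $s$ consecutive intervals can be turned into a chain for their union in a number of steps bounded in terms of $s$ and $w$.*

**Lemma 2 [Splitting].** *Given a chain for $Q$ and a cell $v\in Q\cap\partial Q$, boundedly many steps produce the home of $v$ and chains for the elements before and after it.*

The proofs are in Appendix A. Empty runs are omitted throughout.

### 4.3 The Invariant

**Preferences.** We maintain a set $E$ of *exposed* cells. It contains the held cells and is closed under lowest common ancestors (lca) within each tree. Each unexposed cell $u$ with a child *prefers* one child. If $T_u$ meets $E$, it must prefer the child whose subtree meets $E$, which is unique by closure. Exposed cells prefer no child.

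**Representation.** A *piece* is a component of the backbone after deleting $E$. Its *path* follows preferences from its top cell, and ends at a leaf or just above an exposed cell.

The element for a cell $u$ on a path contains $u$. If $u$ has a non-preferred child, the element also contains a chain for the path starting at that child, defined recursively. The cells of an interval of elements form a set $T_a$ or $T_a\setminus T_{a'}$, so its boundary has size at most $2w$, as §4.2 requires.

The state consists of the exposed cells and one chain for each piece. Its tag records how they are arranged in the backbone.

**Reserves.** Let $\mathrm{Turn}(v)$ be the set of proper ancestors of $v$ that do not prefer the child leading to $v$. Let $X(c)$ be the set of cells in $T_c$ that are held or are pointed to from outside $T_c$. For $v\in X(c)$, the *reserve* is

$$R(c,v)=\bigl(\mathrm{Turn}(v)\cap T_c\bigr)\;\cup\;\{\mathrm{lca}(v,z): z\in X(c)\}.$$

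Our procedures use $w+1$ scratch variables, which are null between statements and whose contents count as held. Let $q$ be the number of pointer variables including these, and put $L=3q+5w+2$.

**Definition 4.** A state of the above form is a *zipper* if $E$ is exactly the lca-closure of the held cells and

$$|R(c,v)|\le L\qquad\text{for all cells } c \text{ and all } v\in X(c).\tag{Z}$$

In a zipper, $|E|\le 2q$ and $|X(c)|\le q+w$. The central step is to acquire a new cursor.

**Lemma 3 [Grabbing].** *In a zipper, let $z$ be exposed or pointed to from outside its piece. Then $z$ can be assigned to a variable, and a zipper restored, in boundedly many steps, provided all roots remain held.*

Appendix B proves this lemma and Theorem 2.

## 5 Consequences

**Expressiveness.** Singly, doubly and cyclically linked lists have backbones of bounded width. So do binary trees with parent pointers, leaf chains and header pointers. Ghost code mirrors a splice or rotation by boundedly many cuts and links, keeping detached roots in ghost variables. Theorem 1 then permits arbitrary navigation. In particular, it covers the deep list pointer that ART rejects.

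**Corollary 1 [Purity].** *Let $P$ have a backbone of bounded width. Then a strict, first-order, purely functional program simulates $P$ with constant worst-case overhead per statement, using neither addresses nor pointer equality. There is also a finite system of linear Horn clauses, over algebraic data types and the data domain, that has a solution exactly when $P$ reaches no error point.*

**Automation.** For the next two results, assume that the data domain is finite. An MSO sentence may quantify over cells and sets of cells, and may refer to fields, data, labels and variables. Reachability, acyclicity and absence of garbage are examples.

**Corollary 2 [Monitoring].** *If $P$ has a backbone of bounded width and finite data, the truth of any fixed MSO sentence can be maintained in constant worst-case time per statement.*

Fix a ghost extension and $w$. Call a family of MSO sentences $I_u$, one for each of its program points, an *MSO proof* if it holds initially, is preserved by all statements, and is false at error points. We also require $I_u$ to imply that each enabled statement is fault-free and leads to a $w$-admissible configuration.

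**Corollary 3 [Inference].** *Given a ghost extension with finite data, and numbers $w$ and $r$, one can compute a sound, terminating predicate abstraction over one finite-valued measure, instantiated only at folds and unfolds. It proves the program safe whenever an MSO proof of quantifier rank at most $r$ exists.*

The abstraction is not given the proof, and it checks the width bound itself. The corollaries are proved in Appendix C.

**Limitations.** The constants are very large, and we report no implementation. Recursive procedures must be encoded with an explicit stack, whose frames count towards the width.

A backbone of bounded width implies bounded treewidth: give $c$ a bag containing $c$ and the boundaries of its own and its children's subtrees, and join the roots through one more bag. We do not know whether every fault-free program whose heaps have bounded treewidth can maintain such a backbone. In particular, our zipper does not re-root a tree in constant time.

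## 6 Related Work

**Physical Type Systems.** Recursive alias types are due to Walker and Morrisett [23]. Their combination with snapshots and measures, and the proposal to use zippers, come from Bakst and Jhala [2]. Maeda, Sato and Yonezawa [13] add separating implication to alias types, and Schwerhoff and Summers [19] support wands in an automatic verifier. Theorem 1 shows that, given a backbone of bounded width, ordinary recursive definitions suffice.

**Functional Data Structures.** Agarwal and Thakkar [1] derive zippers from data types, with movement costs affine in the depth. The closest construction to ours is that of Demaine, Langerman and Price [5]. We take from it the idea of exposing cursors and their common ancestors, and storing the paths between them in catenable deques [10]. Their structures are trees without cross pointers. Pippenger [18] shows that, for general on-line symbolic programs, strict pure simulation can require a logarithmic slowdown.

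**Decompositions.** Preferred paths come from Sleator and Tarjan [21]. Nesting sequences to bounded depth is in the spirit of Simon's factorization forests [20] and their use for pathwidth [3]. Korhonen [12] maintains MSO properties of graphs of bounded treewidth in amortized logarithmic time. His updates may occur anywhere, and logarithmic time is then necessary even for forests [17]. Corollary 2 obtains constant worst-case time for updates at cursors, given a backbone.

**Heap Logics and Inference.** Backbones with auxiliary pointers appear in graph types [11] and PALE [16], which check supplied specifications using MSO. Iosif, Rogalewicz and Šimáček [9] relate inductive heap predicates to treewidth and MSO. Horn encodings of heaps have been based on prophecies [15], on execution traces attached to trees [7], and on invariants of individual objects [6]. Ours represents the current heap as an algebraic term, of which each statement rewrites a bounded part.

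## A Proofs for Chains

Every term built here consists of at most two intervals of elements, by Fact 1(b). Its boundary therefore has size at most $4w$.

The *rank* of an interval is the greatest length of a sequence of arcs in it, each spanning both ends of the next. If an arc in $Q$ spans an interval $Q'$, then $Q'$ has smaller rank than $Q$.

**Lemma 4 [Rank].** *Every interval has rank at most $4w$. Hence compound items in a chain nest at most $4w$ deep.*

*Proof.* Nested arcs all cross the gap just after the left end of the innermost one. Each arises from a cell $v$ mentioned on both sides of this gap. So $v$ lies in the boundary of the prefix ending there, which has at most $2w$ cells.

A given $v$ accounts for at most two of the arcs. Only one pair of consecutive mentions of $v$ crosses the gap. Only one of the arcs can end at its home, since nested arcs share no ends.

Every compound item of a chain is spanned by an arc, so it has smaller rank than the chain. ∎

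**Lemma 5 [Dividing].** *In boundedly many steps, a run can be divided into two runs on either side of any item that is first, last, or a block by itself.*

*Proof.* Remove the item from its block if necessary, and divide the list of blocks. Let $Q$ be the original interval and $Q_1$ the left part. The right part is symmetric.

(R1) is inherited. For (R2), an arc spanning a compound item has its ends in the two neighbouring items, by (R1). So it lies in $Q_1$ unless the item is first or last there.

For (R3), we claim that each port of $Q_1$ is a port of $Q$ or lies in the last four items of $Q_1$. Let $v\in\partial Q_1$.

**Case $v\notin\partial Q$.** Then the home of $v$ is in $Q$, and $Q\setminus Q_1$ mentions $v$. Every other mention has an arc to the home. By (R1), all mentions lie within five consecutive items, at least one of which is beyond $Q_1$.

**Case $v\in\partial Q$.** The first mention in $Q_1$ is a port of $Q$, and so is the home if present. The last mention in $Q_1$ is either last in $Q$, or has an arc to the next mention beyond $Q_1$. In the latter case it lies in the last two items.

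This proves the claim. Make each of the last four items a block. The world now identifies the blocks containing ports, and each is a single item. Catenate adjacent blocks that contain no port. At most $6w+(6w+1)$ blocks remain. ∎

**Proof of Lemma 1.** We use induction on the rank of the union $Q$.

*Step 1.* Separate the first and last item of each input run. Where such an item is compound, regard its chain as a run. Call the resulting runs *initial*. There are at most $3s$ of them. Each of their compound items is spanned by an arc in $Q$.

*Step 2.* Divide each initial run on both sides of every item containing one of its ports. Lemma 5 applies repeatedly, because ports remain ports in subintervals. There are now at most $3s(12w+1)$ runs, and each port of an initial run lies in a one-item run.

*Step 3.* Suppose an arc joins two one-item runs that have at least two items between them. The interval between them has smaller rank than $Q$. Join its runs recursively, and replace them by a one-item run containing the resulting chain. Repeat while possible.

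The world decides whether such an arc exists. It does exactly when both items mention some $v$, and either one of them contains $v$ or no block between them mentions $v$. Each repetition decreases the number of runs plus the number of runs with several items. So the number of recursive calls, and the number of runs in each, are bounded in terms of $s$ and $w$. Lemma 4 bounds the recursion depth.

*Step 4.* Concatenate the lists of blocks. Each port of $Q$ is a port of its initial run, so its item is a block by itself. Catenate adjacent blocks without ports of $Q$. This gives (R3).

Every compound item, old or new, is spanned by an arc in $Q$. This gives (R2), and shows that the first and last items are elements.

It remains to check (R1). An arc within an initial run satisfied (R1) there, and merging items cannot lengthen it. Consider an arc, arising from $v$, between different initial runs. Then $v$ is in the boundary of both.

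- If its ends are consecutive mentions of $v$, both are ports of their initial runs.
- Otherwise one end is the home of $v$, which is a port. Replace the other end by the mention of $v$ in the same initial run that is farthest from the home. This is a port, and the resulting arc contains the original one.

In either case the arc is contained in one whose ends lie in one-item runs. Since Step 3 has stopped, at most one item lies between those ends. ∎

**Proof of Lemma 2.** The home of $v$ is a port, so its item is a block. Divide on both sides of it. If the item is compound, then $v$ lies in its boundary, and we repeat within it. By Lemma 4 we reach the home after at most $4w+1$ rounds. Apply Lemma 1 to the runs on each side. ∎

## B Proofs for Zippers

We first describe three operations. They preserve the representation of §4.3, though not necessarily Definition 4. The rule for preferences gives

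$$v\in E\;\Longrightarrow\;\mathrm{Turn}(v)\subseteq E.\tag{1}$$

**Closing.** Let $u$ be exposed and not held, with at most one child subtree meeting $E$. Then $E\setminus\{u\}$ is still closed under lca. Remove $u$ from $E$. Let it prefer the child whose subtree meets $E$, if there is one, and otherwise any child it has.

The subtree of its other child, if present, is a piece. Fold that piece and $u$ into an element. By Lemma 1, join this element with the pieces directly above $u$ and at its preferred child, where these exist. Closing takes boundedly many steps. It creates no turns, since $u$ previously preferred no child.

**Tidying.** Close cells while possible. The result is the lca-closure of the held cells. To see this, suppose some exposed cell is outside that closure, and take a deepest one, $u$. Each child subtree of $u$ that meets $E$ contains a held cell. At most one can do so, and hence $u$ can be closed.

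**Exposing.** Let $z$ be unexposed and pointed to from outside its piece. Split the piece's chain at the home of $z$, using Lemma 2. Unfold that element, and call its path cell $u_1$. If $u_1\ne z$, then $z$ lies in the element's side chain and in its boundary, so we repeat there. This produces cells $u_1,\dots,u_k=z$, where $u_1,\dots,u_{k-1}$ are the turns of $z$ in the piece.

Add these cells to $E$. It remains closed under lca. Indeed, let $a$ be the top of the piece, and let $e$ be a previously exposed cell of the same tree. Then $\mathrm{lca}(u_i,e)$ is $u_1$ if $e\in T_a$, and is $\mathrm{lca}(\mathrm{parent}(a),e)$ otherwise. The chains obtained are those of the new pieces. Now close $u_2,\dots,u_{k-1}$, each of which comes to prefer the child leading to $z$.

**Lemma 6 [Exposing].**

1. *Exposing $z$ adds at most two cells to $E$.*
2. *For any cell $v$, the only possible new turn is $\mathrm{lca}(v,z)$.*
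3. *The number of steps is bounded in terms of $w$ and $\max\{|\mathrm{Turn}(z)\cap T_c| : z\in X(c)\}$.*

*Proof.* For (1), only $u_1$ and $z$ stay exposed.

For (2), only the cells $u_i$ change their preference. Suppose $u_i$ is a proper ancestor of $v$ other than $\mathrm{lca}(v,z)$. Then $v$ and $z$ lie below the same child of $u_i$. So $i<k$, and $u_i$ was a turn of $z$, hence already a turn of $v$.

For (3), suppose $k\ge2$, and let $c$ be the child of $u_1$ above $z$. Then $T_c$ lies within the piece, so $z\in X(c)$. Also $k=2+|\mathrm{Turn}(z)\cap T_c|$, and we perform $k$ splits and $k-2$ closings. ∎

**Proof of Lemma 3.** Let $t$ be the lowest ancestor of $z$ whose subtree contains a held cell, and let $h\in T_t$ be held. Put

$$Y=\{t\}\cup\bigcup_{c\text{ a child of }t}X(c).$$

Then $z\in Y$. Indeed, if $z\ne t$, the child subtree $T_c$ containing $z$ has no held cell, and hence no exposed cell. It lies within a piece, so $z\in X(c)$.

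We proceed as follows.

1. Expose $z$, if necessary. Now $t$ is exposed, since it is $z$ or $\mathrm{lca}(z,h)$.
2. Expose each unexposed cell of $Y$.
3. Assign $z$ to the variable, and tidy.

Step 2 is possible because $t$ is exposed. Each piece lies wholly inside or wholly outside each child subtree of $t$. So an unexposed cell of $Y$ is pointed to from outside its piece, and the world identifies these cells.

At most $2w+1$ cells of $Y$ are not held, so there are at most $2w+1$ exposures. By Lemma 6(1), throughout the operation

$$|E|\le 2q+4w+2.\tag{2}$$

By (Z) and Lemma 6(2), the quantity in Lemma 6(3) never exceeds $L+2w+1$. So the number of steps is bounded.

It remains to restore (Z). Use primes for the final state, and let $v\in X'(c)$. We have $X'(c)\subseteq X(c)\cup\{z\}$, and each new turn of $v$ is $\mathrm{lca}(v,y)$ for some $y\in Y$. Therefore, if $v\in X(c)$,

$$R'(c,v)\subseteq R(c,v)\cup\{\mathrm{lca}(v,y):y\in Y\cap T_c\}.\tag{3}$$

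**Case $t\notin T_c$.** Either $T_c$ is disjoint from $T_t$, or it lies within a child subtree of $t$. In both situations $Y\cap T_c\subseteq X(c)$. Hence $v\in X(c)$, and (3) gives $R'(c,v)\subseteq R(c,v)$.

**Case $t\in T_c$ and $v\notin T_t$.** Then $v\ne z$, so $v\in X(c)$. For every $y\in Y$ we have $\mathrm{lca}(v,y)=\mathrm{lca}(v,h)$, and $h\in X(c)$. Again (3) gives $R'(c,v)\subseteq R(c,v)$.

**Case $t\in T_c$ and $v\in T_t$.** Then $v\in Y$, so $v$ was exposed at the end of Step 2. Tidying creates no turns. By (1) and (2),

$$|R'(c,v)|\le(2q+4w+2)+(q+w)=L.\qquad∎$$

**Proof of Theorem 2(2).** We change a pointer only when its source and its old and new targets are held or null. Such a pointer neither enters nor leaves a folded subterm. So the boundaries, arcs and ports of all folded subterms are unchanged, and chains remain chains. Each procedure ends by clearing the scratch variables and tidying, which enlarges no reserve.

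**Case data statements and tests.** The accessed cells are already exposed, and no pointer changes.

**Case `x = null`, `x = y`.** No set $X(c)$ grows.

**Case `x = new`, `free(x)`.** An exposed one-cell tree is added or removed. No other set $X(c)$ grows.

**Case `x = y.f`.** The cell $y$ is exposed. So a non-null target is exposed or pointed to from outside its piece. Apply Lemma 3.

**Case `x.f = y`.** Grab the old target, if any, into a scratch variable. Then write the field. The new target is held or null, so no set $X(c)$ grows.

For the last two cases, first grab each cell of $\partial T_x$ into a scratch variable. This is possible because $x$ is exposed, so every piece lies inside or outside $T_x$. Thus each of these at most $w$ cells is exposed or pointed to from outside its piece, and the world identifies them.

Let $y$ be the old or new parent of $x$. Both $x$ and $y$ are now held. Whenever the edge between them is present,

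$$\mathrm{lca}(v,z)=\mathrm{lca}(v,y)\quad\text{for } z\in T_x \text{ and } v\notin T_x \text{ in the same tree.}\tag{4}$$

So adding or removing this edge preserves the closure of the held cells, the pieces, and the rule for preferences. If $c$ is not an ancestor of $y$, then $T_c$ is unchanged and its reserves do not grow. Let $c$ be an ancestor of $y$.

**Case `cut(x)`.** Here $T'_c=T_c\setminus T_x$. A cell of $T'_c$ pointed to from $T_x$ belongs to $\partial T_x$, so it is held. Hence $X'(c)\subseteq X(c)$. Turns and lowest common ancestors in $T'_c$ are unchanged, so reserves do not grow.

**Case `link(y,i,x)`.** Here $T'_c=T_c\cup T_x$. Every cell of $X'(c)$ lies in $X(c)$ or is a held cell of $T_x$. For $v$ of the first kind, (4) and $y\in X(c)$ give $R'(c,v)\subseteq R(c,v)$. For $v$ of the second kind, (1) gives $|R'(c,v)|\le 2q+(q+w)\le L$.

A zipper has at most $2q$ exposed cells and $4q$ pieces. Every procedure takes boundedly many steps, and every subterm has a bounded boundary. Choose $b$ to exceed all these bounds. ∎

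**Proof of Theorem 2(1).** Let $E$ be the lca-closure of the held cells. The *reach* of $v$ is its highest ancestor $c$ with $v\in X(c)$. It exists because $v$ is held or has a parent. Let each non-leaf $u$ with $T_u\cap E=\emptyset$ prefer the child leading to a proper descendant of highest reach. All other preferences are forced.

Let $v\in X(c)$ and $u\in\mathrm{Turn}(v)\cap T_c$. If $T_u$ meets $E$, then $u=\mathrm{lca}(v,h)$ for a held $h$. Otherwise the preferred subtree of $u$ contains a cell $z$ whose reach is at least as high as that of $v$. Then $z\in X(c)$ and $u=\mathrm{lca}(v,z)$.

Hence $|R(c,v)|\le|X(c)|\le L$. The chains exist by repeated use of Lemma 1. ∎

## C Proofs of the Characterization and Its Corollaries

**Proof of Theorem 1.**

*From a backbone to a typing.* Apply Theorem 2 to the ghost extension, with the finite set of types and worlds from §4.1. For each statement and world, execute the statement's procedure symbolically, branching at every unfold. Mark a branch stuck if the procedure cannot continue or exceeds its bounds. By Theorem 2 and induction along an execution, no execution reaches such a branch.

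Ghost code is loop-free, and the world decides its tests. So the annotations of a real statement and of its surrounding ghost code compose into one finite tree.

It remains to erase the ghost state. Refine the types, constructors and worlds to record which locations are ghost. Delete ghost cells, fields, variables and locations from all bodies and worlds. Keep the original constructor as the name of each erased constructor, and the original world as the tag of each erased world. Each real location is still owned once. Folds and unfolds erase to folds and unfolds, and ghost statements affect only tags. This is a local typing of the original program, and every step of its construction is effective.

*From a typing to a backbone.* The ghost code stores the current world in a label, and holds each of that world's locations in a ghost variable. It represents each constructor occurrence in the snapshots by a ghost cell, called a *node*. A node is labelled by its constructor and points to its parameter locations.

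If the constructor's body has $k$ atoms, put a backbone path of $k$ auxiliary ghost cells below the node. Hang from the $i$-th of these the node or real cell for the $i$-th atom. The roots are then the atoms of the current world, and we hold them in ghost variables.

To simulate an unfold, read the node's label, cut off its atoms, and load their locations. Then clear and free the node and its auxiliary cells. A fold does the reverse. Annotations are finite, so this code is loop-free. It never faults, because no stuck branch is reached. A real statement accesses only cell atoms. In particular, a freed location occurs in no other atom, so no real or ghost pointer leads to it.

A pointer entering or leaving the subtree of a node targets one of its parameters, the node itself, or its parent. A single cell also has a bounded boundary. Every other subtree, including those arising during a fold or unfold, is a union of boundedly many such sets. Thus the width is bounded. ∎

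**Proof of Corollary 1.** Run the annotations on snapshots, with the world as finite control. An unfold is a pattern match and a fold is a constructor application. Pointer statements change only the world and the arrangement of its snapshots. This is the functional program.

For the Horn clauses, introduce a predicate $\kappa_{u,W}$ on snapshots and data variables for each program point $u$ and world $W$. Each enabled branch that is not stuck gives a clause

$$\kappa_{u,W}(\bar s,\bar d)\wedge\varphi\;\Rightarrow\;\kappa_{u',W'}(\bar s',\bar d').$$

Here $\bar s$ and $\bar s'$ are the constructor terms that the branch consumes and produces, and $\varphi$ is the statement's data constraint. Add the initial fact, and require the predicates at error points to be empty. Without that requirement, the least solution consists exactly of the reachable annotated states. The claim follows. ∎

For the remaining proofs we use the composition theorem for MSO [4, 14]. Over a fixed finite relational signature with constants, there are finitely many theories of quantifier rank $r$. Suppose a structure is obtained from given structures by a fixed combination of disjoint unions, identifications of named elements, and renaming or forgetting of names. Then its rank-$r$ theory is a computable function of theirs.

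**Lemma 7 [Measures].** *For finitely many type definitions over finite data, and each $r$, there is a finite-valued measure $\mu_r$ on snapshots with the following property. The world, the data variables, and the $\mu_r$-values of the world's snapshots determine the rank-$r$ theory of the configuration.*

*Proof.* Completely unfolding a snapshot $s$ gives a structure on its cells and parameters, with the parameters named. Let $\mu_r(s)$ be its rank-$r$ theory. The structure for $K(\bar s)$ is obtained from those for $\bar s$ by the operations above, adding an isolated element for each unused parameter. So $\mu_r(K(\bar s))$ is a computable function of $K$ and $\mu_r(\bar s)$, which makes $\mu_r$ a measure. The same argument applies to the atoms of a world. ∎

**Proof of Corollary 2.** In the simulation of Corollary 1, store the value of $\mu_r$ at every constructor. Each fold, and each evaluation of the sentence, is a lookup in a finite table. ∎

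**Proof of Corollary 3.** Use the annotations that Theorem 2 gives for the ghost extension. Let $\mathit{Ok}_u$ say that $u$ is not an error point, and that every statement enabled at $u$ is fault-free and leads to a $w$-admissible configuration. This is an MSO sentence, because ancestry is MSO-definable and $w$ is fixed. Increase $r$ to cover its rank.

Compute by saturation the values that $\mu_r$ takes on each type. An *abstract state* consists of a program point, a world, the data variables, and one such value for each atom. A branch that is not stuck gives abstract transitions by assigning such values to the atoms it never unfolds, and applying the measure equations at its folds and unfolds. Compute the least set of abstract states that contains the initial ones and is closed under these transitions. Accept if all its members satisfy $\mathit{Ok}$.

For soundness, suppose the analysis accepts, and argue by induction along an execution. The current state is a zipper whose abstraction lies in the computed set. So $\mathit{Ok}$ holds. By Theorem 2, the next annotation is not stuck and yields another such zipper.

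For completeness, let $I$ be an MSO proof of rank at most $r$. By Lemma 7, each abstract state determines whether $I$ holds. Every abstract transition is realized by concrete snapshots, since all the chosen measure values are realized. Folds and unfolds preserve the configuration, so a transition from a state satisfying $I$ realizes a step of the program. Hence the abstract states satisfying $I$ are closed under transitions. They include the computed set, and they all satisfy $\mathit{Ok}$. ∎
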